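# A Centroid in O(k log n) Dimensions Approximates Every k-clustering Cost on a Minor-Free Road Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Euclidean space, the 1-mean cost of a center is a linear function of a few sums over the query points. We prove an approximate form of this fact for $k$ centers and shortest-path distances. Let $G$ be a connected undirected $n$-vertex graph with positive edge lengths that excludes a fixed minor, for example a planar graph, and fix $z\ge1$. For every $k$ and $\epsilon$ there is a map $\varphi$ from the vertices to $\mathbb R^m$, with $m=\mathrm{poly}(1/\epsilon)\,k\log n$, such that for every set $C$ of at most $k$ centers, $d(C,q)^z$ is approximated within a factor $1\pm\epsilon$ by a linear function of $\varphi(q)$. The size and the embedded centroid of a query therefore determine all of its $k$-medians ($z=1$) or $k$-means ($z=2$) costs to within $1\pm\epsilon$. One map serves all queries, and its dimension does not depend on the edge lengths. A star needs $\Omega(k\log(n/k))$ dimensions, so the bound is optimal for fixed $\epsilon$ and $k\le n^{0.99}$.

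**Keywords**—$k$-clustering, $k$-means, $k$-medians, embeddings, linear sketches, minor-free graphs.

## I. Introduction

A $k$-clustering query on a road network is a set $Q$ of vertices. It asks for a set $C$ of $k$ permitted sites that minimizes
$$g_Q(C)=\sum_{q\in Q}d(C,q)^z ,$$
where $d(C,q)$ is the road distance from $q$ to the nearest member of $C$. Placing $k$ depots to minimize total travel is the case $z=1$, called $k$-medians. The case $z=2$ is $k$-means.

McClain and Kumar [1], following [2], answer such queries by first embedding the network in Euclidean space. For the 1-mean problem their method is exact in the embedded space, because the centroid of $Q$ alone decides which center is best. For $k>1$ they obtain a factor of 5.

Two obstacles stand between this and a guarantee on the network itself. Some planar networks need distortion $\Omega(\sqrt{\log n})$ in Euclidean space of any dimension [3]. Also, for $k>1$ the objective takes a minimum over centers, and a Euclidean centroid no longer determines it.

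We remove both obstacles by asking the embedding to make the *objective* linear, rather than to preserve distances. For a network that excludes a fixed minor, we construct vectors $\varphi(q)$ and $\psi(C)$ of dimension $m=\mathrm{poly}(1/\epsilon)\,k\log n$ such that
$$(1-\epsilon)\,d(C,q)^z\le\psi(C)\cdot\varphi(q)\le(1+\epsilon)\,d(C,q)^z \tag{I.1}$$
for every vertex $q$ and every nonempty set $C$ of at most $k$ vertices. Summing over $q$ shows that $\sum_{q\in Q}\varphi(q)$ carries the cost of every $k$-clustering of $Q$. These sums can be added and subtracted without loss, and they remain correct for queries chosen with knowledge of $\varphi$.

The result bounds the size of the representation. Finding good centers from it still takes a linear program and a clustering subroutine. We do not treat $k$-centers.

Section II handles one distance scale, Section III combines the scales, and Section IV reduces the dimension and proves (I.1). Section V gives consequences for queries and the lower bound.

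### §I-A. ALGORITHM AND NOTATION

---
**Algorithm 1** Centroid Query

**Require:** the precomputed map $\varphi$ and a query $Q$

1. $\Phi(Q)\leftarrow\sum_{q\in Q}\varphi(q)$.
2. To evaluate a set $C$, return $\psi(C)\cdot\Phi(Q)$.
3. To choose centers, find a weighted set $Q'$ of at most $m$ vertices with $\Phi(Q')=\Phi(Q)$, and cluster $Q'$.

---

Queries may carry nonnegative weights, in which case $g_Q$ and $\Phi(Q)$ are weighted sums.

The graph $G=(V,E)$ is connected and undirected, has $n\ge2$ vertices and positive edge lengths, and has no $K_h$ minor. We may assume $h\ge5$; planar graphs have $h=5$. We scale the smallest positive distance to 1 and call the diameter $\Delta$. The closed ball is $B(x,r)$, and $d(\emptyset,q)=\infty$. Constant factors may depend on $h$ and $z$. A term $\pm a$ denotes a number of absolute value at most $a$.

We cut distances into scales with the function
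$$\theta(t)=1-\min\{1,\max\{\tfrac12,t\}\}^z .$$
It is nonincreasing and $z$-Lipschitz, is constant on $[0,\frac12]$, and vanishes on $[1,\infty]$.

### §I-B. PREVIOUS AND RELATED WORK

The closest work is by Indyk and Price [4], who sketch distributions on the $n$-point square grid. Their deterministic sketch gives all $k$-medians costs within $1\pm\epsilon$ and has $O(k\log n\log(n/k))$ rows for fixed $\epsilon$. With $O(k\log(n/k))$ rows they either allow a failure probability for each input or lose a factor $\sqrt{\log(n/k)}$. Randomized sketches for geometric inputs also appear in [5; 6].

Our sketch is correct for all inputs with $O(k\log n)$ rows, on every minor-free network and for every fixed $z$. To our knowledge this bound is new even on the grid. Indyk and Price also recover the distribution in earth mover distance, which we do not, and their dependence on $\epsilon$ is better. The plan of compressing a multiscale representation with a sparse recovery matrix is theirs.

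Coresets for minor-free graphs [7; 8] have size independent of $n$, but they are computed from $Q$ and are not linear in it. Kopelowitz and Krauthgamer [9] answer clustering queries in doubling metrics. Pairwise distances correspond to $k=1$. Their relative-error representation by indefinite forms is studied in [10], and sketches for distance thresholds in [11].

We use several known tools:

- the buffered cop decomposition [12], in the form stated in [13], and sparse covers [13; 14];
- counting arguments of the kind used in [14; 15], for Lemma 1;
- portal profiles [16], counted by VC dimension as in [17; 18];
- least-element lists [19] and telescoping volume ratios [20];
- weighted sparsity [21], Gordon's theorem [22; 23], and Maurey's rounding method, applied to Gaussian width as in [24].

## II. A single scale

In this section we write $\theta(d(Z,y)/r)$, for any set $Z$, as an approximate inner product of sparse vectors. The minimum over $Z$ becomes linear by telescoping along a decomposition of $G$.

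### §II-A. SUPERNODES

For any $\rho>0$, the buffered cop decomposition ([12]; [13, Theorem 2.4]) partitions $V$, in polynomial time, into *supernodes* arranged in a rooted tree. Let $\mathrm{dom}(\eta)$ be the union of $\eta$ and its descendants. Draw an arc $\eta\to\zeta$ if $\zeta$ is a proper ancestor of $\eta$ and an edge of $G$ joins them. The following hold.

- **(D1)** Each $\eta$ contains a rooted tree $T_\eta$ with at most $h$ leaves, whose root-to-leaf paths are shortest paths in $G[\mathrm{dom}(\eta)]$. Every vertex of $\eta$ is within $\rho$ of $T_\eta$ in $G[\eta]$.
- **(D2)** Of two adjacent supernodes, one is an ancestor of the other. Fewer than $h$ arcs leave each supernode.
- **(D3)** If $\eta\to\zeta$ and $\eta'$ lies strictly between them in the tree, then $\eta'\to\zeta$.
- **(D4)** If $\zeta$ is a proper ancestor of $\eta$ and they are within $\rho/h$ in $G[\mathrm{dom}(\zeta)]$, then $\eta\to\zeta$.

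Here (D2) and (D3) spell out the tree decomposition property of [13].

Fix $r>0$ and an integer $t\ge2$. Put $\rho=r/t$, $K=2ht+1$ and $J=\binom{K+h}{h}$. Let $\mathrm{Up}(x)$ be the set of supernodes reachable by at most $K$ arcs from the supernode of $x$.

**Lemma 1.**

*(a) If a path of length at most $r$ in $G[\mathrm{dom}(\zeta)]$ joins $x$ to $\zeta$, then $\zeta\in\mathrm{Up}(x)$.*

*(b) $|\mathrm{Up}(x)|\le J$.*

*(c) For fixed $\eta$, the part of $\mathrm{Up}(y)$ at or above $\eta$ takes at most $(K+2)^h$ values as $y$ ranges over $\mathrm{dom}(\eta)$.*

*Proof:* (a) Let $v_0=x$ and let $\eta_0$ be its supernode. While $\eta_i\ne\zeta$, let $v_{i+1}$ be the first vertex of the path outside $\mathrm{dom}(\eta_i)$, and let $\eta_{i+1}$ be its supernode. By (D2) and (D3), $\eta_i\to\eta_{i+1}$.

The path up to $v_j$ lies in $\mathrm{dom}(\eta_j)$. So (D4) gives $\eta_i\to\eta_j$ whenever $i<j$ and $v_i,v_j$ are within $\rho/h$ along the path. Group the $v_i$ by position into $ht+1$ intervals of length $\rho/h$. One arc inside each group and one between consecutive nonempty groups lead to $\zeta$.

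(b) Consider any chain with upward arcs that satisfies (D3) and has out-degree at most $o$. We show by induction that at most $\binom{K+o}{o}$ nodes are within $K$ arcs of its bottom. This is clear if $K=0$ or no arc leaves the bottom.

Otherwise let $\zeta$ be the highest out-neighbor of the bottom. Every node below $\zeta$ has an arc to $\zeta$, so the chain below $\zeta$ has out-degree at most $o-1$. It contributes at most $\binom{K+o-1}{o-1}$ nodes.

A walk from the bottom to a node at or above $\zeta$ either visits $\zeta$, or jumps over $\zeta$ on an arc that is not its first. In the second case (D3) gives an arc from $\zeta$ to the landing node. Either way the endpoint is within $K-1$ arcs of $\zeta$. There are at most $\binom{K-1+o}{o}$ such nodes, and the two counts add up to $\binom{K+o}{o}$.

(c) By (D3), the first node at or above $\eta$ on an upward walk from $\mathrm{dom}(\eta)$ is $\eta$ or an out-neighbor of $\eta$. So the set is determined by the arc distances to these at most $h$ nodes, capped at $K+1$. ■

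### §II-B. FEATURES

Balls in a $K_h$-minor-free graph have VC dimension at most $h-1$ [18]. This extends to positive edge lengths by rational approximation and subdivision.

It follows that for any $p$ fixed balls, the vertices have at most $(p+1)^{h-1}$ membership patterns. To see this, take $R$ larger than all the radii, and for each ball $B(x,a)$ attach a leaf to $x$ by an edge of length $R-a$. The pattern of $y$ is the set of new leaves in $B(y,R)$, and the Sauer–Shelah lemma applies.

**Lemma 2.** *Let $0<\delta<1/2$. There is $M=O(\delta^{-O(h^2)})$ with the following property. For every $r>0$ there are a finite set $I$ of features, vectors $F(y)\in\{0,1\}^I$ with at most $M$ ones, and lists $L(x)\subseteq I$ of size at most $M$ whose union is $I$, such that:*

*(a) If $\tau\in L(x)$ and $F_\tau(y)=1$, then $d(x,y)\le r$.*

*(b) For every $Z\subseteq V$ there is $a_Z\in[0,1]^I$, supported on $\bigcup_{x\in Z}L(x)$, with*
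$$a_Z\cdot F(y)=\theta(d(Z,y)/r)\pm\delta\qquad\text{for all }y\in V.$$

*Proof:* Take $t=\lceil10z/\delta\rceil$ in §II-A, and let $N=\lceil2J/\delta\rceil$.

*Portals and bands.* For $v\in\mathrm{dom}(\eta)$, let the level $\ell_\eta(v)$ be its distance from the root of $T_\eta$ in $G[\mathrm{dom}(\eta)]$. On each root-to-leaf path of $T_\eta$, choose one *portal* from each level interval $[i\rho,(i+1)\rho)$ that contains a vertex of the path. Every vertex of $\eta$ is within $2\rho$ of a portal in $G[\eta]$.

For an offset $\omega\in\{0,\dots,N-1\}$, the *band* of $v$ at $\eta$ is
$$b_\eta(v)=\lfloor(\ell_\eta(v)+\omega r)/(Nr)\rfloor .$$
The portals of a band are the portals of $\eta$ whose level is within $2r$ of the band's level interval. There are at most $h((N+4)t+2)$ of them. Vertices of infinite level, if any, form one band with no portals.

Let $\hat d(y,p)$ be $d(y,p)$ rounded up to a multiple of $\rho$ if $d(y,p)\le2r$, and $\infty$ otherwise.

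*Features.* For each $\omega$ and each $\eta\in\mathrm{Up}(y)$, the vertex $y$ has one feature $\tau$. It records:

- the offset $\omega$;
- the set $T$ of members of $\mathrm{Up}(y)$ at or above $\eta$;
- the band $b_\zeta(y)$ for every $\zeta\in T$;
- the value $\hat d(y,p)$ for every portal $p$ of these bands.

Let $F(y)$ indicate the at most $NJ$ features of $y$. Let $\tau^-$ be $\tau$ with the lowest member of $T$ and its data removed. For each $\omega$, the features of $y$ form a chain under $\tau\mapsto\tau^-$ that ends at the empty record.

Say that $x$ is *linked* to $\tau$ at $\eta'\in T$ if $\eta'\in\mathrm{Up}(x)$ and $x$ has the recorded band at every member of $T$ at or above $\eta'$. Let $D(x,\tau)$ be the minimum of $d(x,p)+\hat d(y,p)$, over all such $\eta'$ and all portals $p$ of the recorded band at $\eta'$. An empty minimum is $\infty$. This value depends on $y$ only through $\tau$, and
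$$d(x,y)\le D(x,\tau)\le D(x,\tau^-).$$
With $D(Z,\tau)=\min_{x\in Z}D(x,\tau)$, define
$$a_Z(\tau)=\frac1N\Big(\theta\big(D(Z,\tau)/r\big)-\theta\big(D(Z,\tau^-)/r\big)\Big)\in[0,1].$$

*Lists.* Let $L(x)$ contain the features $\tau$ such that $D(x,\tau)\le r$ and $x$ is linked to $\tau$ at its lowest member. This gives (a).

If $a_Z(\tau)>0$, a vertex $x$ attaining $D(Z,\tau)$ has $D(x,\tau)<\min\{r,D(x,\tau^-)\}$, so $\tau\in L(x)$. Features in no list therefore always have coefficient zero, and we discard them.

To specify a member of $L(x)$, choose $\omega$, then $\eta\in\mathrm{Up}(x)$, then $T$. By Lemma 1 there are at most $NJ(K+2)^h$ choices. The bands must be those of $x$, which fixes the portals. The values $\hat d$ are determined by membership in at most $Jh((N+4)t+2)(2t+1)$ fixed balls. Since $J=O(t^h)$, the pattern bound gives $|L(x)|=O(\delta^{-O(h^2)})$.

*Accuracy.* The sum $a_Z\cdot F(y)$ telescopes to the average over $\omega$ of $\theta(D(Z,\tau_\omega)/r)$, where $\tau_\omega$ is the feature of $y$ with $T=\mathrm{Up}(y)$. This average lies between $0$ and $\theta(d(Z,y)/r)$, which settles the case $d(Z,y)>r$.

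Otherwise take a shortest path from $y$ to a nearest $x\in Z$. By (D2), it meets a supernode $\eta$ whose domain contains the whole path. By Lemma 1(a), $\eta\in\mathrm{Up}(x)\cap\mathrm{Up}(y)$.

For each $\zeta\in\mathrm{Up}(y)$ at or above $\eta$, the levels of $x$ and $y$ differ by at most $r$ or are both infinite. So at most one offset puts them in different bands at $\zeta$. Hence $x$ is linked to $\tau_\omega$ at $\eta$ for all but $J$ offsets.

Some portal $p$ of $\eta$ is within $2\rho\le r$ of the path in $G[\mathrm{dom}(\eta)]$. It is a portal of the band of $y$, and $d(y,p)\le 2r$. For the linked offsets, then, $D(x,\tau_\omega)\le d(x,y)+5\rho$. The total error is at most $J/N+5z/t\le\delta$. ■

## III. All scales

Using Lemma 2 at every scale would spend about $\log\Delta$ lists on each center. We arrange that each center needs lists at only $O(\log n)$ scales, for fixed $\epsilon$. The long runs of scales in between are covered by one function each.

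Let $\gamma\le1/12$ be a small constant multiple of $\epsilon$. Put $A=36/\gamma$ and $\delta=\gamma^{z+1}$, and take $M$ from Lemma 2. The *scales* are the powers of two from some $r_0<\gamma/4$ up to some $r_1\ge\Delta$. For $t=0$ and for $1\le t\le\Delta$, telescoping gives
$$\sum_r r^z\big(\theta(0)-\theta(t/r)\big)=\max\{t,r_0/2\}^z-(r_0/2)^z=(1\pm\gamma)\,t^z. \tag{III.1}$$

### §III-A. RECORDS AND POLES

Order $V$ at random, and let $x_0$ be the first vertex. Let $\mathrm{lead}(x,t)$ be the first vertex of $B(x,t)$. The vertices of this form are the *records* of $x$.

If $V$ is sorted by distance from $x$, every record is a prefix minimum of the random order. The number $X$ of prefix minima satisfies $\mathbb E\,2^X=\prod_{i\le n}(1+1/i)=n+1$. By Markov's inequality and a union bound, we can fix an order in which every vertex has at most $3\log_2(n+1)$ records.

A scale $r$ is *active* for $c$ if some record of $c$ is at a distance in $[r/A,Ar]$ from $c$. Each vertex has $O(\log A\log n)$ active scales.

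A vertex $x$ is a *pole* at $r$ if it is first in $B(x,4r/\gamma)$. Distinct poles at $r$ are more than $4r/\gamma$ apart. Each $x$ is a pole exactly at the scales up to some scale $r(x)$. We have $r(x_0)=r_1$, and $r(x)<r_1$ for all other $x$.

We also round vertices at each scale. There is a constant $\kappa=\kappa(h)$ such that, for every $a>0$, $V$ has a cover by sets of diameter at most $6a$ in which every ball of radius $a$ lies in some set and every vertex lies in at most $\kappa$ sets ([14]; [13, Theorem 1.7 and Lemma 1.8]).

At scale $r$, put $s=2r/A$ and take this cover with $a=3s$. Fix an anchor vertex in each set, and for each $y$ fix a set $U(y)\supseteq B(y,3s)$. Let $\sigma_r(q)$ be the anchor of $U(\mathrm{lead}(q,s))$.

**Lemma 3.**

*(a) $d(q,\sigma_r(q))\le\gamma r$.*

*(b) $\sigma_r$ takes at most $\kappa$ values on any ball $B(u,2s)$.*

*(c) If $r$ is not active for $c$, then $x=\mathrm{lead}(c,Ar)$ is within $r/A$ of $c$ and is a pole at both $r$ and $2r$. Moreover $\sigma_r(q)=\sigma_r(x)$ for all $q\in B(c,r/A)$.*

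In case (c) we call $x$ the *pole of $c$* at scale $r$.

*Proof:* The set $U(\mathrm{lead}(q,s))$ has diameter at most $18s=\gamma r$ and contains $B(q,2s)$. This gives (a). For $q\in B(u,2s)$ that set contains $u$, which gives (b).

In (c), $x$ is a record within $Ar$ of $c$, so it is within $r/A$. It is first in $B(c,Ar)\supseteq B(x,8r/\gamma)$, so it is a pole at $r$ and $2r$. For $q\in B(c,r/A)$ we have $d(q,x)\le s$, and hence $\mathrm{lead}(q,s)=x=\mathrm{lead}(x,s)$. ■

### §III-B. ATOMS

At each scale $r$ take $F$ and $L$ from Lemma 2. For each vertex $x$ let
$$\Psi_x(q)=\sum_{r\le r(x)}r^z\,\theta\big(d(\sigma_r(x),\sigma_r(q))/r\big).$$
This function takes values in $[0,2r(x)^z]$ and vanishes outside $B(x,2r(x))$.

The *atoms of scale $r$* are the following functions of $q$:

1. $r^zF_\tau(\sigma_r(q))$, for each feature $\tau$ at scale $r$;
2. $r^z\,\mathbf 1[\sigma_r(q)=w]$, for each anchor $w$;
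3. $\Psi_x(q)$, for each $x\ne x_0$ with $r(x)=r$.

We index atoms by $v$ and write their values as $W_v(q)$.

Each vertex $c$ gets a set $S_r(c)$ of atoms of scale $r$, which is empty if $r$ is not active for $c$. Suppose $r$ is active. At most one pole $x$ at $r$ lies within $r/\gamma$ of $c$. Consider the anchors $w\in\sigma_r(B(c,s))$, together with $w=\sigma_r(x)$ if $x$ exists. For each such $w$, put into $S_r(c)$ the atom of $w$ and the atoms of all features in $L(w)\cup\mathrm{supp}\,F(w)$. Also include $\Psi_x$ if it is an atom of scale $r$.

Atoms that belong to no $S_r(c)$ are discarded.

**Lemma 4.** *Let $M'=(\kappa+1)(2M+1)+1$.*

*(a) For every $u$, the union of $S_r(c)$ over $c\in B(u,s)$ has at most $M'$ atoms.*

*(b) At most $M+2$ atoms of scale $r$ are nonzero at any $q$. If $v\in S_r(c)$ and $W_v(q)\ne0$, then $d(c,q)\le2r/\gamma$.*

*(c) If $x\ne x_0$, $r=r(x)$ and $d(x,c)\le3r$, then $\Psi_x\in S_r(c)$.*

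*(d) If $d(q,c)\le r/A$, then $W_v(q)=W_v(c)$ for every atom $v\notin S_r(c)$ of scale $r$.*

*Proof:* (a) Lemma 3(b) allows $\kappa$ anchors. At most one pole is within $2r/\gamma$ of $u$, and it adds one anchor and one atom of the third kind.

(b) The count holds because at most one pole is within $2r$ of $q$. Each anchor $w$ used for $S_r(c)$ is within $r/\gamma+\gamma r$ of $c$. If an atom contributed by $w$ is nonzero at $q$, then $d(w,\sigma_r(q))\le2r$, by Lemma 2(a) and the fact that every feature lies in some list. So $d(c,q)\le r/\gamma+2r+2\gamma r\le2r/\gamma$. For $\Psi_x$ the distance is at most $r/\gamma+2r$.

(c) If $r$ were not active for $c$, the separation of poles would make $x$ the pole of $c$. Then $x$ would be a pole at $2r\le r_1$, contrary to $r=r(x)$. So $r$ is active, and $\Psi_x$ was included.

(d) By (c), an atom of the third kind outside $S_r(c)$ vanishes at both $q$ and $c$. If $r$ is active, the same holds for the other two kinds by construction. If $r$ is not active, then $\sigma_r(q)=\sigma_r(c)$ by Lemma 3(c). ■

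### §III-C. A SPARSE APPROXIMATION

For a nonempty set $C$, let $S(C)=\bigcup_{c\in C}\bigcup_rS_r(c)$. Put
$$W_0(q)=\theta(0)\sum_rr^z-\Psi_{x_0}(q),$$
which does not depend on $C$.

**Lemma 5.** *There is a vector $b$, supported on $S(C)$ and with entries in $[-1,1]$, such that for all $q$,*
$$W_0(q)-b\cdot W(q)=(1\pm O(\gamma))\,d(C,q)^z .$$

*Proof:* Let $X=\{x:d(x,C)\le r(x)\}$. It contains $x_0$, and by Lemma 4(c), $\Psi_x\in S(C)$ for every other $x\in X$.

Fix a scale $r$ and write $\sigma=\sigma_r$. Let $C'$ be the set of centers for which $r$ is active, and define
$$X_r=\{x\in X:r\le r(x)\},\qquad Y=\{x\in X_r:d(x,C')\le r/\gamma\},\qquad Y_0=\{x\in Y:d(x,C)\le s\}.$$
The pole of each center outside $C'$ lies in $X_r$. Using Lemma 2(b), put
$$f_r(q)=\sum_{x\in X_r}\theta\big(d(\sigma x,\sigma q)/r\big)+\big(a_{\sigma(C'\cup Y_0)}-a_{\sigma(Y)}\big)\cdot F(\sigma q).$$
After multiplying by $r^z$ and summing over $r$, the first terms give $\sum_{x\in X}\Psi_x(q)$. The second terms use only atoms of $S(C)$, with coefficients in $[-1,1]$.

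*What $f_r$ computes.* Let $Z=C'\cup Y_0\cup(X_r\setminus Y)$. Distinct poles are more than $4r/\gamma$ apart, and $X_r\setminus Y$ is more than $r/\gamma$ from $C'$. These gaps still exceed $2r$ after applying $\sigma$, so the corresponding $\theta$ terms have disjoint supports. The terms for $Y$ cancel up to $\delta$, and we get
$$f_r(q)=\theta\big(d(\sigma(Z),\sigma q)/r\big)\pm2\delta .$$

Every center is within $s$ of $Z$, through itself or its pole. Conversely, every point of $Z$ is either within $s$ of $C$ or farther than $r/\gamma$ from $C$. Indeed, if $x\in X_r\setminus Y$ is within $r/\gamma$ of a center $c$, then $c\notin C'$, and separation makes $x$ the pole of $c$.

Write $d=d(C,q)$. If $d\le r/(2\gamma)$, the far points of $Z$ are at distance at least $d$ from $q$. In that case $d(\sigma(Z),\sigma q)=d\pm3\gamma r$. Since $\theta$ is constant on $[0,\frac12]$,
$$|f_r(q)-\theta(d/r)|\le
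\begin{cases}
1+2\delta& \text{if } r<2\gamma d,\\
3z\gamma+2\delta&\text{if } 2\gamma d\le r<4d,\\
2\delta& \text{if } r\ge4d.
\end{cases} \tag{III.2}$$

*Exactness at large scales.* Suppose $q$ is within $r/A$ of a center $c$. If $c\notin C'$ and its pole $x$ is not in $Y$, then $\sigma q=\sigma x$. The second term of $f_r(q)$ vanishes by Lemma 2(a), so $f_r(q)=\theta(0)$ exactly.

In every other case, the atom of the anchor $w=\sigma q$ lies in $S(C)$. Since $f_r$ depends only on $\sigma q$, we can add a multiple of the indicator of $w$, of size at most $2\delta$, that makes the value at $w$ exactly $\theta(0)$. Do this once for each such anchor. Now (III.2) holds with $4\delta$ in place of $2\delta$, and the error is zero whenever $r\ge Ad$.

*Summation.* We have written $\sum_rr^zf_r=\Psi_{x_0}+b\cdot W$ with $b$ as required. Summing geometric series,
$$\sum_rr^z\,|f_r(q)-\theta(d/r)|=O(\gamma^z+\gamma+\delta A^z)\,d^z=O(\gamma)\,d^z .$$
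The lemma follows from (III.1). ■

## IV. Reducing the dimension

For fixed $\epsilon$, the vector $b$ has $O(k\log n)$ nonzero entries. Ordinary sparse recovery would pay a further logarithmic factor for each of them. We avoid this by charging an atom only for the growth of the network around it. These charges telescope over the scales of a center.

### §IV-A. RANDOM SUBSPACES

The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{u\in T}g\cdot u$, where $g$ is a standard Gaussian vector. We use Gordon's theorem [22] in the following form (see [23, §3]). If $T$ is a closed set of unit vectors and $\sqrt{m-1}\ge w(T)+a$ with $a>0$, then the kernel of a standard Gaussian matrix with $m$ rows meets $T$ with probability at most $e^{-a^2/2}$.

**Lemma 6.** *Let $\mathcal I$ be a finite set and let $\Lambda\ge1$. Consider at most $e^\Lambda$ triples $(H,\tilde b,\lambda)$, where $H$ is a subspace of $\mathbb R^{\mathcal I}$, $\tilde b\in\mathbb R^{\mathcal I}$, $\lambda\in[1,\infty)^{\mathcal I}$, and*
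$$\dim H\le\Lambda,\qquad\|\tilde b\|_2^2\le\Lambda,\qquad\sum_ve^{-\lambda_v^2}\le\Lambda .$$
*Let $\Pi$ be a standard Gaussian matrix with $\lceil121\Lambda\rceil+1$ rows. With probability at least $1-e^{-3\Lambda}$, its row space contains, for every triple, a vector $y$ with $y-\tilde b\perp H$ and $|y_v-\tilde b_v|\le\lambda_v$ for all $v$.*

*Proof:* Fix a triple. Define a seminorm and a set by
$$\|u\|_*=\min_{u'\in H}\sum_v\lambda_v|u_v-u'_v|,\qquad T=\{u:\|u\|_2=1,\ \|u\|_*\le\sqrt\Lambda\}.$$

Suppose that $\ker\Pi$ misses $T$. Then $|\tilde b\cdot u|\le\sqrt\Lambda\,\|u\|_2\le\|u\|_*$ on $\ker\Pi$. By the Hahn–Banach theorem there is a vector $\ell$ with $\ell\cdot u=\tilde b\cdot u$ on $\ker\Pi$ and $|\ell\cdot u|\le\|u\|_*$ everywhere. So $\ell\perp H$ and $|\ell_v|\le\lambda_v$, and $y=\tilde b-\ell$ lies in the row space. By Gordon's theorem with $a=3\sqrt\Lambda$ and a union bound, it remains to show that $w(T)\le8\sqrt\Lambda$.

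Let $P$ be the orthogonal projection onto $H^\perp$. The components in $H$ contribute at most $\sqrt\Lambda$ to the width. For $u\in T$ we can write $Pu=Pp$, where $\sum_v\lambda_v|p_v|\le\sqrt\Lambda$ and $\|Pp\|_2\le1$.

For $\nu\in\mathbb Z^{\mathcal I}$, let $p^\nu_v=\nu_v\lambda_v/\sqrt\Lambda$ and $c(\nu)=\sum_v|\nu_v|\lambda_v^2$. Then
$$\sum_\nu e^{-c(\nu)}\le\prod_v\big(1+4e^{-\lambda_v^2}\big)\le e^{4\Lambda}.$$
Define, with $0/0=0$,
$$\Gamma=\sup_\nu\left(\frac{(g\cdot Pp^\nu)^2}{4\|Pp^\nu\|_2^2}-c(\nu)\right)\ge0 .$$
A standard normal variable $\xi$ has $\mathbb E\,e^{\xi^2/4}=\sqrt2$. So $\mathbb E\,e^\Gamma\le\sqrt2\,e^{4\Lambda}$, and $\mathbb E\,\Gamma\le5\Lambda$ by Jensen's inequality.

Round each $p_v$, independently and without bias, to a neighboring multiple of $\lambda_v/\sqrt\Lambda$. This gives a random $\nu$ with
$$\mathbb E_\nu\,p^\nu=p,\qquad\mathbb E_\nu\,c(\nu)\le\Lambda,\qquad\mathbb E_\nu\|Pp^\nu\|_2^2\le1+\sum_v\frac{|p_v|\lambda_v}{\sqrt\Lambda}\le2 .$$
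By the Cauchy–Schwarz inequality,
$$g\cdot Pp\le\mathbb E_\nu\Big[2\|Pp^\nu\|_2\sqrt{\Gamma+c(\nu)}\Big]\le\sqrt{8(\Gamma+\Lambda)} .$$
The right side does not depend on $u$, and its mean is at most $\sqrt{48\Lambda}<7\sqrt\Lambda$. ■

### §IV-B. WEIGHTS

Define
$$E(x,r)=1+\sum_{j\ge0}2^{-jz}\ln\frac{|B(x,2^{j+2}r)|}{|B(x,r/(4A))|}.$$
For an atom $v$ of scale $r$, choose a vertex $x_v$ that minimizes $E(x,r)$ subject to $v\in S_r(x)$. Put $E_v=E(x_v,r)$. These weights do not depend on the centers.

Given $C$, let $j_v$ be the least integer $j\ge0$ with $d(x_v,C)\le2^jr$, and put $\lambda_v=(2^{j_vz}E_v)^{1/2}$.

**Lemma 7.** *If $1\le|C|\le k$, then both $\sum_{v\in S(C)}E_v$ and $\sum_ve^{-\lambda_v^2}$ are $O(kM'\log A\log n)$. The second sum is over all atoms.*

*Proof:* Fix $c$ and $j$. The two radii in the $j$th term of $E(c,r)$ have ratio $2^{j+4}A$. So the logarithms, summed over all scales, telescope to at most $(j+5+\log_2A)\ln n$. There are $O(\log A\log n)$ active scales, and therefore
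$$\sum_{r\text{ active for }c}E(c,r)=O(\log A\log n).$$
Since $|S_r(c)|\le M'$ and $E_v\le E(c,r)$ for $v\in S_r(c)$, the first bound follows.

For the second bound, assign each atom $v$ to a center $c$ nearest to $x_v$. Let $r$ be the scale of $v$.

*Case 1: $d(x_v,c)\le r/(2A)$.* We claim that $c$ has a record at a distance in $[r/(2A),2Ar]$. Otherwise $\mathrm{lead}(c,2Ar)$ is closer than $r/(2A)$ to $c$. It is then closer than $r/A$ to $x_v$ and is first in $B(x_v,Ar)$. So $r$ is not active for $x_v$, which contradicts $v\in S_r(x_v)$.

This case therefore occurs at $O(\log A\log n)$ scales for each $c$. By Lemma 4(a), each scale contributes at most $M'$ atoms.

*Case 2: $d(x_v,c)>r/(2A)$.* Write $j=j_v$. Keeping two terms of $E_v$ gives
$$e^{-\lambda_v^2}\le e^{-2^{jz}}\,\frac{|B(x_v,r/(4A))|}{|B(x_v,2^{j+2}r)|}.$$
Every $u\in B(x_v,r/(4A))$ satisfies $r/(4A)<d(c,u)\le2^{j+1}r$, and so $B(c,d(c,u))\subseteq B(x_v,2^{j+2}r)$. Hence
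$$e^{-\lambda_v^2}\le\sum_{u\in B(x_v,r/(4A))}\frac{\exp\big(-(d(c,u)/2r)^z\big)}{|B(c,d(c,u))|}.$$
By Lemma 4(a), each triple $(c,u,r)$ occurs for at most $M'$ atoms. For fixed $c$ and $u$, the numerators summed over the scales $r<4A\,d(c,u)$ give $O(\log A)$. Finally,
$$\sum_u\frac1{|B(c,d(c,u))|}\le1+\ln n,$$
because the ball through the $i$th closest vertex has at least $i$ vertices. ■

### §IV-C. THE EMBEDDING

**Theorem 1.** *Fix $h$ and $z\ge1$. Let $G$ be a connected undirected $K_h$-minor-free graph with $n\ge2$ vertices and positive edge lengths. For every $k\ge1$ and $0<\epsilon\le1/2$ there is a map $\varphi:V\to\mathbb R^m$ with*
$$m=O\big(\epsilon^{-O(h^2z)}\,k\log n\big)$$
*such that every nonempty $C\subseteq V$ with $|C|\le k$ has a vector $\psi(C)$ satisfying (I.1) for all $q\in V$.*

*Proof:* Put $\tilde W_v=W_v/\sqrt{E_v}$ and $\beta=\gamma/(MA^{2z})$. For each of the at most $n^k$ sets $C$, form a triple as follows:

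- $H$ is spanned by the coordinate vectors of $S(C)$ and the vectors $\tilde W(c)$ for $c\in C$;
- $\tilde b_v=b_v\sqrt{E_v}/\beta$, with $b$ from Lemma 5;
- $\lambda$ is as in §IV-B.

Since $E_v\ge1$, Lemma 7 shows that Lemma 6 applies with
$$\Lambda=O(\beta^{-2}kM'\log A\log n)=O\big(\epsilon^{-O(h^2z)}k\log n\big).$$
Fix a matrix $\Pi$ for which its conclusion holds, and define
$$\varphi(q)=\big(W_0(q),\ \Pi\tilde W(q)\big).$$
Given $C$, take $y$ from Lemma 6. Because $y$ is in the row space of $\Pi$, the function $W_0(q)-\beta\,y\cdot\tilde W(q)$ equals $\psi(C)\cdot\varphi(q)$ for some $\psi(C)$. We compare it with the function of Lemma 5.

Let $c$ be a center nearest to $q$, and let $d=d(c,q)$. The vector $y-\tilde b$ vanishes on $S(C)$ and is orthogonal to $\tilde W(c)$. Therefore
$$|\beta\,y\cdot\tilde W(q)-b\cdot W(q)|\le\beta\sum_{v\notin S(C)}2^{j_vz/2}\,|W_v(q)-W_v(c)|. \tag{IV.1}$$

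By Lemma 4(d), only scales $r<Ad$ contribute. By Lemma 4(b), each such scale has at most $2(M+2)$ nonzero terms. In each of them $|W_v(q)-W_v(c)|\le2r^z$ and $d(x_v,C)\le d+2r/\gamma$, so
$$2^{j_v}\le 2d/r+4/\gamma\le A^2d/r .$$
Thus (IV.1) is at most
$$4\beta(M+2)A^zd^{z/2}\sum_{r<Ad}r^{z/2}=O(\beta MA^{3z/2})\,d^z=O(\gamma)\,d^z .$$
With Lemma 5 this gives $\psi(C)\cdot\varphi(q)=(1\pm O(\gamma))\,d^z$. Taking $\gamma$ to be a small enough multiple of $\epsilon$ completes the proof. ■

The proof is a Monte Carlo construction. For fixed $h$ and $z$, it uses a number of real operations polynomial in $n$, $1/\epsilon$ and $\log\Delta$. Once it succeeds, no query can fail. Given $\varphi$ and $C$, the inequalities (I.1) form a linear program for $\psi(C)$.

## V. Queries and lower bounds

### §V-A. ANSWERING QUERIES

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) For every weighted query $Q$ and every $C$ with $1\le|C|\le k$, we have $\psi(C)\cdot\Phi(Q)=(1\pm\epsilon)\,g_Q(C)$.*

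*(b) Step 3 of Algorithm 1 needs only $\Phi(Q)$ and the preprocessed network. If it clusters $Q'$ within a factor $\alpha$ of the optimum over a set of permitted sites, the result is within a factor $\alpha\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$ of the optimum for $Q$.*

*(c) Given read-only tables that do not depend on the query, a multiset $Q$ that never exceeds $N$ points can be maintained deterministically under insertions and deletions in $O(m\log(mN\Delta/\epsilon))$ bits. From these bits, $g_Q(C)$ can be recovered within a factor $1\pm2\epsilon$ for every such $C$.*

*Proof:* For (a), sum (I.1) over $Q$.

For (b), the system $\sum_q\mu_q\varphi(q)=\Phi(Q)$, $\mu\ge0$, is feasible. A basic solution $Q'$ has at most $m$ nonzero weights. By (a), $g_Q(C)$ and $g_{Q'}(C)$ are within a factor $\frac{1+\epsilon}{1-\epsilon}$ of each other for every $C$.

For (c), we may assume that the vectors $\varphi(q)$ span $\mathbb R^m$. Take as a basis $m$ of them with the largest absolute determinant. By Cramer's rule, all coordinates of all $\varphi(q)$ then lie in $[-1,1]$. By (I.1), all coordinates of $\psi(C)$ lie in $[0,2\Delta^z]$.

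Round $\varphi$ to multiples of $\epsilon/(8mN\Delta^z)$ and maintain the sum exactly. Each estimate changes by at most $\epsilon/4$. A nonzero cost is at least 1, so it suffices to report zero when the estimate is below $1/4$, and the estimate otherwise. ■

### §V-B. OPTIMALITY

The dimension cannot be reduced by allowing a nonlinear rule in place of $\psi(C)$.

**Theorem 2.** *Let $G$ be a star with $n-1$ unit edges, and let $1\le k\le n-1$ and $\epsilon\le1/2$. Suppose that $\varphi:V\to\mathbb R^m$ admits a rule that estimates $g_Q(C)$ within a factor $1\pm\epsilon$ from $C$ and $\Phi(Q)$, for all queries $Q$ with nonnegative real weights and all $C$ of size $k$. Then $m\ge\log_7\binom{n-1}{k}$.*

*Proof:* Restrict queries and centers to the leaves, and put $f_C(q)=d(C,q)^z/2^z=\mathbf 1[q\notin C]$.

If $\sum_q\mu_q\varphi(q)=0$, the positive and negative parts of $\mu$ receive the same estimate. This forces
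$$|f_C\cdot\mu|\le\epsilon\sum_qf_C(q)\,|\mu_q| .$$
By the Hahn–Banach argument of Lemma 6, the span of the $m$ coordinate functions of $\varphi$ contains a function $u_C$ with $|u_C-f_C|\le\epsilon f_C$.

The $\binom{n-1}{k}$ functions $u_C$ have maximum norm at most $3/2$ and are pairwise at least $1/2$ apart. By comparing volumes, a normed space of dimension at most $m$ contains at most $7^m$ such points. ■

Some restriction on the network is also necessary. There are $n\times n$ sign matrices whose sign pattern forces rank $\Omega(n)$ [25]. Encode one by distances 1 and 2 between two sets of $n$ points, with distance 2 inside each set. If (I.1) holds with $k=1$ and $\epsilon<1/3$, then subtracting $4/3$ from the estimates reproduces the sign pattern in rank at most $m+1$. So $m=\Omega(n)$ on general graphs.

## VI. Conclusions and Future Work

On a network that excludes a fixed minor, a single sum of embedded points approximates all the $k$-clustering costs of a query. For fixed $z$ and $\epsilon\le1/2$, and for $k\le n^{0.99}$, the worst-case dimension needed is $\Theta(k\log n)$, whatever the edge lengths.

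The exponent of $1/\epsilon$ is large, and we have not implemented the construction. Finding the right exponent for planar networks would be the first step toward a practical version. It is also open whether $\log n$ can be replaced by $\log(n/k)$ when $k$ is close to $n$, and whether good centers can be found from a sum of optimal dimension in time sublinear in $n$.
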